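# Representation of convex Hamiltonians by an averaged projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misztela and Plaskacz showed that a convex Hamiltonian satisfying Lipschitz and growth conditions, with conjugate bounded on its effective domain, has a regular and stable representation by a control system on the unit ball. We give a short self-contained proof, with smaller constants. The representation is an average of the metric projection onto the epigraph of the conjugate, and its Lipschitz continuity comes from the divergence theorem. We then recover, under their hypotheses, their two applications to the infinite horizon problem with state constraints.

**Keywords.** Hamilton-Jacobi-Bellman equations, representation of Hamiltonians, metric projection, infinite horizon, state constraints.

## 1. Introduction

A control system with control set $U(t)$, dynamics $f$ and running cost $l$ determines the Hamiltonian

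$$H(t,x,p)=\sup_{u\in U(t)}\{\langle p,f(t,x,u)\rangle-l(t,x,u)\}.\tag{1.1}$$

When $H$ is given first, a triple $(U,f,l)$ satisfying (1.1) is called a *representation* of $H$. A sufficiently regular representation lets one apply control theory to the Hamilton-Jacobi-Bellman problem

$$-W_t+H(t,x,-W_x)=0\ \text{ in }(0,\infty)\times A,\qquad \lim_{t\to\infty}\ \sup_{x\in\operatorname{dom}W(t,\cdot)}|W(t,x)|=0,\tag{1.2}$$

where $A\subset\mathbb R^N$ is nonempty and closed.

Continuous representations were found by Ishii [8], and Lipschitz ones by Rampazzo [12] and Frankowska and Sedrakyan [7]. Misztela [9] weakened their assumptions by parametrizing the epigraph $E$ of the conjugate $H^*(t,x,\cdot)$. Basco [2, 3] applied this method on an infinite horizon. Misztela and Plaskacz [10] identified conditions $(\mathrm h)''_H$ and $(\mathrm{OPC})_H$, recalled in Section 3, under which $H$ has a stable representation meeting the hypotheses of the uniqueness theorem of Basco and Frankowska [4]. This representation theorem [10, Thms. 3.5, 3.6 and 5.10] is the result that we reprove.

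The construction in [9, 10] sends a point $z$ to the Steiner point of $E\cap\mathbb B(z,2\operatorname{dist}(z,E))$. It requires the theory of the Steiner selection, a Lipschitz estimate for intersections of moving convex sets with moving balls, and measurability and continuity results for set-valued maps. Stability is obtained through Wijsman's theorem.

We send $z$ instead to the mean of the metric projection onto $E$ over the ball $\mathbb B(z,\operatorname{dist}(z,E))$. The divergence theorem expresses this mean through the distance function of $E$, and that distance function has an explicit expression in terms of $H$. These two formulas give measurability, Lipschitz continuity and stability, with none of the tools just listed. They also reduce the factor $40(N+1)$ in the Lipschitz constant to $6+4\sqrt{N+1}$.

Several ideas are borrowed. Retracting a dilated unit ball into the epigraph is due to Misztela [9], and choosing the dilation proportional to the function $\lambda$ below is due to [10]. Working at the scale of the distance to a set goes back to Whitney [14] and underlies the classical parametrization theorems [11], [1, Ch. 9]. Averaging a gradient and integrating by parts is the usual explanation of the Lipschitz continuity of the Steiner point [1, Sec. 9.4]. Smoothing over balls is also standard in optimization [5]. Our contribution is to apply this averaging to the metric projection itself.

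Section 2 fixes notation, and Section 3 contains the whole proof of the representation theorem. The remaining sections treat its applications. Section 4 derives the existence and uniqueness theorem [10, Thm. 4.7] from the theorem of [4]. Section 5 proves the convergence of value functions [10, Thm. 5.12] using the viability theorems of [6], and strengthens lower epi-convergence to epi-convergence. These external results play the same role in [10], and we do not reprove them.

## 2. Preliminaries

We write $\mathbb B(z,r)$ for a closed Euclidean ball, $\mathbb B$ for the closed unit ball and $\mathbb S$ for the unit sphere. The uniform probability measures on $\mathbb B$ and $\mathbb S$ are $\beta$ and $\sigma$. We put $[a]_+=\max\{a,0\}$. The effective domain, graph and epigraph of a function are denoted by $\operatorname{dom}$, $\operatorname{gph}$ and $\operatorname{epi}$. The class $\mathscr L_{\rm loc}$ consists of the nonnegative $\varphi\in L^1_{\rm loc}[0,\infty)$ with $\sup_{t\ge0}\int_t^{t+s}\varphi\to0$ as $s\downarrow0$.

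Let $K\subset\mathbb R^m$ be nonempty, closed and convex. Its distance function $d_K$ and metric projection $P_K$ are $1$-Lipschitz, and

$$\langle z-P_K(z),w-P_K(z)\rangle\le0\quad(w\in K),\qquad \nabla\big(\tfrac12d_K^2\big)(z)=z-P_K(z).\tag{2.1}$$

If $h:\mathbb R^N\to\mathbb R$ is convex, its conjugate $h^*(v)=\sup_p\{\langle p,v\rangle-h(p)\}$ has a nonempty closed convex epigraph, and

$$h^*\ge-h(0),\qquad h(p)=\sup_{v\in\operatorname{dom}h^*}\{\langle p,v\rangle-h^*(v)\}.\tag{2.2}$$

These textbook facts (see [13]) are all the convex analysis needed for the representation theorem.

The following notions enter the hypotheses and applications. For a closed set $C$, let $T_C(x)$ be the contingent cone, $N_C(x)$ its polar, and $N^{\lim}_C(x)$ the set of limits of vectors $\xi_n\in N_C(x_n)$ with $C\ni x_n\to x$. The Fréchet subdifferential is characterized by

$$p\in\partial\varphi(x)\iff(p,-1)\in N_{\operatorname{epi}\varphi}(x,\varphi(x));$$

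see [13, Thm. 8.9].

A map $t\rightsquigarrow C(t)$ with nonempty closed values is *locally absolutely continuous* if the following holds. For every $T,\varepsilon>0$ and compact $K$ there is $\delta>0$ such that $\sum_i\Delta_K(C(s_i),C(t_i))<\varepsilon$ for any finite family of nonoverlapping intervals $[s_i,t_i]\subset[0,T]$ of total length less than $\delta$. Here $\Delta_K(C,C')$ is the infimum of the $r\ge0$ with $C\cap K\subset C'+r\mathbb B$ and $C'\cap K\subset C+r\mathbb B$.

## 3. Representation of the Hamiltonian

Let $H:[0,\infty)\times\mathbb R^N\times\mathbb R^N\to\mathbb R$, and let $H^*$ be its conjugate in the last variable. We keep the labels of [4, 10]. In both lists below, $\phi\in L^1[0,\infty)$, $0\le c\in L^1_{\rm loc}[0,\infty)$ and $k,q\in\mathscr L_{\rm loc}$.

**Condition $(\mathrm h)''_H$.** There are $\phi,c,k,q$ and a function $\lambda(t,x)\ge0$, measurable in $t$, such that for all values of the variables:

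- **(H1)** $H$ is measurable in $t$, continuous in $x$ and convex in $p$;
- **(H2)** $H(t,x,0)\le-\phi(t)$;
- **(H3)** $\lambda(t,x)\le c(t)(1+|x|)$, and $\lambda(t,x)\le q(t)$ if $x\in\operatorname{bd}A$;
- **(H4)** $|\lambda(t,x)-\lambda(t,y)|\le k(t)|x-y|$;
- **(H5)** $|H(t,x,p)-H(t,y,p)|\le k(t)(1+|p|)|x-y|$;
- **(H6)** $|H(t,x,p)-H(t,x,p')|\le\lambda(t,x)|p-p'|$;
- **(H7)** $|H^*(t,x,v)|\le\lambda(t,x)$ if $v\in\operatorname{dom}H^*(t,x,\cdot)$.

**Condition $(\mathrm h)''$.** The map $U:[0,\infty)\rightsquigarrow\mathbb R^M$ is measurable with nonempty closed values, and there are $\phi,c,k,q$ such that:

- **(h1)** on $[0,\infty)\times\mathbb R^N\times\mathbb R^M$, the map $(f,l)$ is measurable in $t$ and continuous in $(x,u)$, and $l\ge\phi(t)$;
- **(h2)** $|f|+|l|\le c(t)(1+|x|)$ for $u\in U(t)$;
- **(h3)** $x\rightsquigarrow(f,l)(t,x,U(t))$ is continuous and has closed values;
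- **(h4)** $(f,l)(t,x,U(t))+\{0\}\times[0,\infty)$ is convex;
- **(h5)** $|f|+|l|\le q(t)$ for $x\in\operatorname{bd}A$ and $u\in U(t)$;
- **(h6)** $|f(t,x,u)-f(t,y,u)|+|l(t,x,u)-l(t,y,u)|\le k(t)|x-y|$ for $u\in U(t)$.

**Outward pointing condition for a set-valued map $F$.** There are $\eta,r>0$ and $M_0\ge0$ with the following property. For a.e. $t$, every $y\in\operatorname{bd}A+\eta\mathbb B$ and every $v\in F(t,y)$ with $\inf_{n\in\mathcal N_y}\langle n,v\rangle\le0$, some $w\in F(t,y)\cap\mathbb B(v,M_0)$ satisfies

$$\min\{\langle n,w\rangle,\langle n,w-v\rangle\}\ge r\quad\text{for all }n\in\mathcal N_y.$$

Here $\mathcal N_y$ consists of the unit vectors lying in the closed convex hull of $N_A^{\lim}(x)$ for some $x\in\operatorname{bd}A\cap\mathbb B(y,\eta)$. The condition is called $(\mathrm{OPC})$ when $F(t,x)=f(t,x,U(t))$, and $(\mathrm{OPC})_H$ when $F(t,x)=\operatorname{dom}H^*(t,x,\cdot)$.

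For a nonempty closed convex set $K\subset\mathbb R^m$, define the *averaged projection*

$$R_K(z)=\int_{\mathbb B}P_K\big(z+d_K(z)\,b\big)\,d\beta(b).\tag{3.1}$$

With $E(t,x)=\operatorname{epi}H^*(t,x,\cdot)\subset\mathbb R^N\times\mathbb R$, our representation is

$$(f,l)(t,x,u)=R_{E(t,x)}\big(\sqrt2\,\lambda(t,x)\,u\big),\qquad u\in\mathbb R^{N+1}.\tag{3.2}$$

**Theorem 3.1.** *Assume $(\mathrm h)''_H$. The map (3.2) is measurable in $t$ and continuous in $(x,u)$. The triple $(\mathbb B,f,l)$ represents $H$, and $f(t,x,\mathbb B)=\operatorname{dom}H^*(t,x,\cdot)$. Moreover:*

- **(A1)** *For $u\in\mathbb B$,*
$$|f(t,x,u)-f(t,y,u)|+|l(t,x,u)-l(t,y,u)|\le\big(6+4\sqrt{N+1}\big)k(t)|x-y|.$$
- **(A2)** *$|f(t,x,u)|+|l(t,x,u)|\le10\lambda(t,x)$ for $u\in\mathbb B$.*
- **(A3)** *$\operatorname{gph}H^*(t,x,\cdot)\subset(f,l)(t,x,\mathbb B)\subset\operatorname{epi}H^*(t,x,\cdot)$.*
- **(A4)** *$l(t,x,u)\ge\phi(t)$ for $u\in\mathbb R^{N+1}$.*
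- **(A5)** *If $H$ and $\lambda$ are continuous, then $(f,l)$ is continuous.*
- **(A6)** *Let $H_n$ satisfy $(\mathrm h)''_{H_n}$ with $\lambda_n$, and define $(f_n,l_n)$ by (3.2). Fix $t$. If $H_n(t,\cdot,\cdot)\to H(t,\cdot,\cdot)$ and $\lambda_n(t,\cdot)\to\lambda(t,\cdot)$ locally uniformly, then $(f_n,l_n)(t,\cdot,\cdot)\to(f,l)(t,\cdot,\cdot)$ locally uniformly.*

*The triple satisfies $(\mathrm h)''$. If $(\mathrm{OPC})_H$ holds, it also satisfies $(\mathrm{OPC})$.*

The proof rests on two lemmas. The first controls $R_K$ by $d_K$.

**Lemma 3.2.** *Let $K,L\subset\mathbb R^m$ be nonempty, closed and convex. Then $R_K$ is $2$-Lipschitz, takes values in $K$ and fixes every point of $K$. Moreover,*

$$|R_K(z)-R_L(z)|\le(1+2\sqrt m)\,\sup|d_K-d_L|.\tag{3.3}$$

**Proof.** For $r\ge0$ put $Q_K(z,r)=\int_{\mathbb B}P_K(z+rb)\,d\beta(b)$, so that $R_K(z)=Q_K(z,d_K(z))$. Since $K$ is closed and convex, $Q_K(z,r)\in K$. Also,

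$$Q_K(z,0)=P_K(z),\qquad|Q_K(z,r)-Q_K(w,s)|\le|z-w|+|r-s|.$$

This proves the first three assertions. For $r>0$, (2.1) and the divergence theorem give

$$Q_K(z,r)=z-\frac m{2r}\int_{\mathbb S}d_K^2(z+r\xi)\,\xi\,d\sigma(\xi).\tag{3.4}$$

Let $\delta=\sup|d_K-d_L|$. By symmetry, assume $r:=d_K(z)\ge d_L(z)$. If $r=0$, both maps fix $z$. Otherwise $d_K,d_L\le2r$ on $\mathbb B(z,r)$, so $|d_K^2-d_L^2|\le4r\delta$ there. For a unit vector $a$ we have $\int_{\mathbb S}\langle a,\xi\rangle^2d\sigma=1/m$. Hence (3.4) and the Cauchy-Schwarz inequality yield

$$\langle a,Q_K(z,r)-Q_L(z,r)\rangle\le2m\delta\int_{\mathbb S}|\langle a,\xi\rangle|\,d\sigma\le2\sqrt m\,\delta.$$

Since $Q_K(z,r)=R_K(z)$ and $|Q_L(z,r)-R_L(z)|\le r-d_L(z)\le\delta$, we obtain (3.3). ∎

The second lemma controls the distance to $\operatorname{epi}h^*$ by $h$. Put

$$D(h,g)=\sup_{p\in\mathbb R^N}\frac{|h(p)-g(p)|}{\sqrt{1+|p|^2}}.$$

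**Lemma 3.3.** *Let $h,g:\mathbb R^N\to\mathbb R$ be convex. Then*

$$d_{\operatorname{epi}h^*}(v,\eta)=\sup_{p\in\mathbb R^N}\frac{[\langle p,v\rangle-\eta-h(p)]_+}{\sqrt{1+|p|^2}}.\tag{3.5}$$

*If $|h^*|$ and $|g^*|$ are at most $\Lambda$ on their effective domains, then for every $\rho\ge1$,*

$$D(h,g)\le\max_{|p|\le\rho}|h(p)-g(p)|+2\Lambda/\rho.\tag{3.6}$$

**Proof.** Write $E=\operatorname{epi}h^*$, $z=(v,\eta)$ and $\nu_p=(p,-1)/\sqrt{1+|p|^2}$. By (2.2),

$$\frac{\langle p,v\rangle-\eta-h(p)}{\sqrt{1+|p|^2}}=\inf_{w\in E}\langle\nu_p,z-w\rangle\le d_E(z).$$

This gives "$\ge$" in (3.5), with equality if $z\in E$.

For $z\notin E$ let $\nu=(z-P_E(z))/d_E(z)$. By (2.1), $\langle\nu,z-w\rangle\ge d_E(z)$ for $w\in E$. Taking $w=P_E(z)+(0,1)$ shows that the last coordinate of $\nu$ is nonpositive. So for $\varepsilon>0$ the vector $\nu-(0,\varepsilon)$ is a positive multiple of some $\nu_p$. Points of $E$ have last coordinate at least $-h(0)$, and therefore

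$$\inf_{w\in E}\langle\nu_p,z-w\rangle\ge\frac{d_E(z)-\varepsilon(\eta+h(0))}{|\nu-(0,\varepsilon)|}.$$

Letting $\varepsilon\to0$ proves (3.5).

For (3.6) it suffices to consider $|p|>\rho$. Put $s=|p|/\rho$. By (2.2), $s\,h(p/s)=\sup_v\{\langle p,v\rangle-s\,h^*(v)\}$, which differs from $h(p)$ by at most $s\Lambda$. The same holds for $g$. Thus

$$|h(p)-g(p)|\le s\big(|h(p/s)-g(p/s)|+2\Lambda\big).$$

It remains to note that $|p/s|=\rho$ and $s/\sqrt{1+|p|^2}\le1/\rho\le1$. ∎

**Proof of Theorem 3.1.** Put $m=N+1$ and $\omega=\sqrt2\,\lambda(t,x)$.

*Range and size.* By (H6), $H^*(t,x,v)=+\infty$ when $|v|>\lambda(t,x)$. Together with (H7), this gives $\operatorname{gph}H^*(t,x,\cdot)\subset\omega\mathbb B$. The map $R_{E(t,x)}$ fixes this graph and takes values in $E(t,x)$, so (A3) holds. In turn, (A3) gives $f(t,x,\mathbb B)=\operatorname{dom}H^*(t,x,\cdot)$ and, by (2.2), the identity (1.1).

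Property (A4) follows from $H^*(t,x,\cdot)\ge-H(t,x,0)\ge\phi(t)$. For $u\in\mathbb B$ and any point $a$ of the graph,

$$|R_{E(t,x)}(\omega u)|\le|a|+2|\omega u-a|\le5\omega.$$

As $|f|+|l|\le\sqrt2\,|(f,l)|$, this proves (A2).

*Continuity and stability.* Lemma 3.2 and (3.5) give

$$|R_{\operatorname{epi}h^*}(z)-R_{\operatorname{epi}g^*}(w)|\le2|z-w|+(1+2\sqrt m)\,D(h,g).\tag{3.7}$$

By (H5), $D(H(t,x,\cdot),H(t,y,\cdot))\le\sqrt2\,k(t)|x-y|$. Hence

$$|(f,l)(t,x,u)-(f,l)(t,y,u')|\le2\sqrt2\,|\lambda(t,x)u-\lambda(t,y)u'|+\sqrt2(1+2\sqrt m)k(t)|x-y|.$$

With (H4), this yields (A1) and continuity in $(x,u)$.

For (A5), let $(t_n,x_n,u_n)\to(t,x,u)$ and put $h_n=H(t_n,x_n,\cdot)$, $\mu_n=\lambda(t_n,x_n)$. For (A6), let $(x_n,u_n)\to(x,u)$ and put $h_n=H_n(t,x_n,\cdot)$, $\mu_n=\lambda_n(t,x_n)$. In both cases $h_n\to h:=H(t,x,\cdot)$ locally uniformly and $\mu_n\to\lambda(t,x)$. By (H7) and (3.6), $D(h_n,h)\to0$. So (3.7) gives

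$$R_{\operatorname{epi}h_n^*}(\sqrt2\,\mu_nu_n)\to(f,l)(t,x,u).$$

This proves (A5). It also proves (A6), since convergence to a continuous limit along all convergent sequences is locally uniform convergence.

*Measurability.* Fix $x,u$ and put $z(t)=\sqrt2\,\lambda(t,x)u$. The supremum in (3.5) may be taken over rational $p$. Thus $d(t,w):=d_{E(t,x)}(w)$ is measurable in $t$, and it is continuous in $w$. It follows that $r(t)=d(t,z(t))$ is measurable, and that $d(t,z(t)+r(t)\xi)^2\xi$ is measurable in $t$ and continuous in $\xi$. Its integral over $\mathbb S$ is measurable, being a pointwise limit of Riemann sums. Now $(f,l)(t,x,u)$ is given by (3.4) where $r(t)>0$, and equals $z(t)$ elsewhere. It is therefore measurable.

*Conditions $(\mathrm h)''$ and $(\mathrm{OPC})$.* We have proved (h1). Conditions (h2) and (h5) follow from (A2) and (H3), and (h6) from (A1). The sets $(f,l)(t,x,\mathbb B)$ are compact and, by (A1), Lipschitz in $x$ for the Hausdorff distance, so (h3) holds. By (A3), the set in (h4) is the convex set $E(t,x)$. Finally, $(\mathrm{OPC})$ and $(\mathrm{OPC})_H$ concern the same map $F$. ∎

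**Example 3.4.** The averaging in Lemma 3.2 cannot be omitted. For $0<\varepsilon<1/2$, let $K$ and $L$ be the segments in $\mathbb R^2$ joining $(0,1)$ to $(\varepsilon,1)$ and to $(\varepsilon,1-2\varepsilon^2)$, respectively. Then $\sup|d_K-d_L|\le2\varepsilon^2$. However, $P_K(0)=(0,1)$ and $P_L(0)=(\varepsilon,1-2\varepsilon^2)$ are at least $\varepsilon$ apart.

## 4. The Hamilton-Jacobi-Bellman equation

We now deduce the existence and uniqueness theorem of [10]. Let $S_H(t_0,x_0)$ be the set of locally absolutely continuous arcs $x:[t_0,\infty)\to A$ with $x(t_0)=x_0$ and $\dot x(t)\in\operatorname{dom}H^*(t,x(t),\cdot)$ a.e. Let $S_f(t_0,x_0)$ be the set of pairs $(x,u)$ in which $x:[t_0,\infty)\to A$ is locally absolutely continuous, $x(t_0)=x_0$, $u$ is measurable, and $u(t)\in U(t)$, $\dot x=f(t,x,u)$ a.e. With $\inf\emptyset=+\infty$, put

$$V(t_0,x_0)=\inf_{S_H(t_0,x_0)}\int_{t_0}^\infty H^*(t,x,\dot x)\,dt,\qquad\mathcal V(t_0,x_0)=\inf_{S_f(t_0,x_0)}\int_{t_0}^\infty l(t,x,u)\,dt.$$

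Under (H1) and (H2), the first integrand is a countable supremum of measurable functions and is at least $\phi$. So $V$ is well defined, as is $\mathcal V$ under (h1).

**Definition 4.1.** A lower semicontinuous $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ is a *weak solution* of the equation in (1.2) if, for a.e. $t>0$ and all $x\in\operatorname{dom}W(t,\cdot)$,

$$\begin{aligned}-p_t+H(t,x,-p_x)&\ge0&&\text{for all }(p_t,p_x)\in\partial W(t,x),\\-p_t+\sup_{v\in\operatorname{dom}H^*(t,x,\cdot)}\langle v,-p_x\rangle&\ge0&&\text{for all }(p_t,p_x,0)\in N_{\operatorname{epi}W}(t,x,W(t,x)),\end{aligned}$$

with equality in both lines when $x\in\operatorname{int}A$.

As in [4, 10], solutions are compared within the following class. We call $W$ *admissible for $V$* if it is lower semicontinuous, satisfies the limit condition in (1.2), and $\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)\ne\emptyset$ for all large $t$. Admissibility for $\mathcal V$ is defined in the same way.

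**Theorem 4.2** (Basco and Frankowska [4, Thm. 3.3], in the form recalled in [10]). *Let $(U,f,l)$ satisfy $(\mathrm h)''$ and $(\mathrm{OPC})$, and let $W$ be admissible for $\mathcal V$. Then $W=\mathcal V$ if and only if $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally absolutely continuous and the following holds. For a.e. $t>0$, all $x\in\operatorname{dom}W(t,\cdot)$ and all $(p_t,p_x,\zeta)\in N_{\operatorname{epi}W}(t,x,W(t,x))$,*

$$-p_t+\sup_{u\in U(t)}\{\langle-p_x,f(t,x,u)\rangle+\zeta\,l(t,x,u)\}\ge0,\tag{4.1}$$

*with equality when $x\in\operatorname{int}A$.*

For our representation, the control that generates an arc is explicit, so no measurable selection theorem is needed.

**Lemma 4.3.** *Assume $(\mathrm h)''_H$, and let $(\mathbb B,f,l)$ be given by (3.2). For each $x\in S_H(t_0,x_0)$ there is a measurable $u$ with values in $\mathbb B$ such that $(f,l)(t,x,u)=(\dot x,H^*(t,x,\dot x))$ a.e. Moreover, $V=\mathcal V$.*

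**Proof.** Take

$$u(t)=\frac{\big(\dot x(t),H^*(t,x(t),\dot x(t))\big)}{\sqrt2\,\lambda(t,x(t))},$$

with $u(t)=0$ where the denominator vanishes. The numerator lies a.e. in $\operatorname{gph}H^*(t,x(t),\cdot)$. This graph is contained in $\sqrt2\,\lambda(t,x(t))\mathbb B$ and is fixed by $R_{E(t,x(t))}$. This gives the first assertion and $\mathcal V\le V$.

Conversely, if $(x,u)\in S_f(t_0,x_0)$, then $H^*(t,x,\dot x)\le l(t,x,u)$ by (A3). So $x\in S_H(t_0,x_0)$ and $V\le\mathcal V$. ∎

The next lemma is a standard lower semicontinuity argument. We let the Hamiltonian vary so that it also serves in Section 5.

**Lemma 4.4.** *Let $H_n$ and $H$ satisfy (H1), and let $\phi\in L^1$, $c\in L^1_{\rm loc}$. Suppose that, for a.e. $t$, $H_n(t,\cdot,\cdot)\to H(t,\cdot,\cdot)$ locally uniformly and*

$$H_n(t,x,0)\le-\phi(t),\qquad|H_n(t,x,p)|\le c(t)(1+|x|)(1+|p|)\tag{4.2}$$

*for all $n,x,p$. Then the associated value functions satisfy $\liminf_nV_n(t_n,x_n)\ge V(t_0,x_0)$ whenever $(t_n,x_n)\to(t_0,x_0)$ in $[0,\infty)\times A$.*

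**Proof.** The lower limit $\ell$ is at least $-\|\phi\|_{L^1}$, and we may assume it finite. Along a subsequence, choose $y_n\in S_{H_n}(t_n,x_n)$ with costs tending to $\ell$. Extend $y_n$ by the constant $x_n$ on $[0,t_n]$.

By (4.2), $|\dot y_n|\le c(t)(1+|y_n|)$. Gronwall's lemma shows that on each $[0,T]$ the $y_n$ are uniformly bounded and the $\dot y_n$ have a common integrable majorant. By the Arzelà-Ascoli and Dunford-Pettis theorems, a further subsequence converges locally uniformly to an arc $y$, with $\dot y_n\rightharpoonup\dot y$ in every $L^1(0,T)$. This arc lies in $A$, and $y(t_0)=x_0$.

Fix $T>t_0$ and a bounded measurable function $p(\cdot)$. For large $n$, the cost of $y_n$ is at least

$$\int_{t_n}^T\big(\langle p,\dot y_n\rangle-H_n(t,y_n,p)\big)\,dt+\int_T^\infty\phi\,dt.$$

Weak convergence and dominated convergence give

$$\ell\ge\int_{t_0}^T\big(\langle p,\dot y\rangle-H(t,y,p)\big)\,dt+\int_T^\infty\phi\,dt.$$

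Enumerate $\mathbb Q^N$ as $p_1=0,p_2,\dots$, and let $p(t)$ be the first of $p_1,\dots,p_j$ that maximizes the first integrand. These maxima are at least $\phi(t)$ and increase to $H^*(t,y,\dot y)$. Letting $j\to\infty$ and then $T\to\infty$, we get $\ell\ge\int_{t_0}^\infty H^*(t,y,\dot y)\,dt$. Hence $y\in S_H(t_0,x_0)$ and $\ell\ge V(t_0,x_0)$. ∎

For existence we use the following condition from [10].

**Condition $(\mathrm B)_H$.** The set $\operatorname{dom}V$ is nonempty. There are $T>0$ and $0\le\psi\in L^1[T,\infty)$ such that $|H^*(t,x(t),\dot x(t))|\le\psi(t)$ a.e. whenever $t_0\ge T$, $(t_0,x_0)\in\operatorname{dom}V$ and $x\in S_H(t_0,x_0)$.

**Theorem 4.5.** *Assume $(\mathrm h)''_H$ and $(\mathrm{OPC})_H$. For $W$ admissible for $V$, the following are equivalent:*

1. *$W=V$;*
2. *$W$ is a weak solution and $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally absolutely continuous.*

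*If $(\mathrm B)_H$ also holds, then $V$ is admissible, and so it is the unique admissible function satisfying 2.*

**Proof.** By Theorem 3.1 and Lemma 4.3, Theorem 4.2 applies to (3.2), with $\mathcal V=V$. Every normal $(p_t,p_x,\zeta)$ to an epigraph has $\zeta\le0$. By homogeneity, (4.1) need only be tested for $\zeta=-1$ and $\zeta=0$. These cases are the two lines of Definition 4.1, because of (1.1) and $f(t,x,\mathbb B)=\operatorname{dom}H^*(t,x,\cdot)$. This proves the equivalence.

Assume $(\mathrm B)_H$. From (2.2), (H6) and (H7) we have $|H(t,x,p)|\le\lambda(t,x)(1+|p|)$. So Lemma 4.4, with $H_n=H$, shows that $V$ is lower semicontinuous. Some arc has finite cost, and so do its tails. Thus $\operatorname{dom}V(t,\cdot)\neq\emptyset$ for large $t$. Finally, $|V(t,x)|\le\int_t^\infty\psi$ for $t\ge T$ and $x\in\operatorname{dom}V(t,\cdot)$. Hence $V$ is admissible. ∎

**Remark 4.6.** The inclusion of domains in the definition of admissibility is needed for uniqueness. For $A=\mathbb R$ and $H=|p|$ we have $V=0$. The function equal to $0$ for $x\ge t$ and to $+\infty$ otherwise also satisfies statement 2 and the limit condition.

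## 5. Stability of value functions

The stability of the representation is (A6). To pass to value functions, we use the class of Hamiltonians introduced in [10].

**Definition 5.1.** Let $\theta\in L^\infty[0,\infty)$ be positive, and let $0\le\psi_r\in L^1[0,\infty)$ for $r>0$. We write $H\in\mathscr H(\theta,\lambda,\{\psi_r\},\phi,c,A)$ if:

- $G(t,x,p):=\theta(t)^{-1}H(t,x,\theta(t)p)$ satisfies $(\mathrm h)''_G$ with $\lambda,\phi,c,A$;
- $\theta(t)\lambda(t,x(t))\le\psi_r(t)$ a.e. whenever $r>0$, $t_0\ge0$, $x_0\in A\cap r\mathbb B$ and $x\in S_G(t_0,x_0)$.

For such a Hamiltonian, $H^*=\theta G^*$. Hence $S_H=S_G$, and (H7) gives

$$|H^*(t,x(t),\dot x(t))|\le\psi_r(t)\ \text{ a.e.},\qquad x\in S_H(t_0,x_0),\ |x_0|\le r.\tag{5.1}$$

Put $F(t,x)=\operatorname{dom}H^*(t,x,\cdot)$.

**Condition $(\mathrm{VIC})_H$.** For a.e. $t$ and every $x\in A$,

$$F(t,x)\cap T_A(x)\ne\emptyset,\qquad-F(t,x)\subset T_A(x).$$

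By Theorem 3.1 applied to $G$, the map $F$ has nonempty compact convex values and is measurable in $t$. It is Lipschitz and of linear growth in $x$, with locally integrable constants. For any such map satisfying the two displayed conditions, the viability and invariance theorems [6, Thms. 4.7 and 4.10], applied to the constant tube $A$, give:

- **(V)** from each $(t_0,x_0)\in[0,\infty)\times A$ starts a solution of $\dot x\in F(t,x)$ that remains in $A$ on $[t_0,\infty)$;
- **(I)** every solution of $\dot x\in F(t,x)$ on $[t_0,T]$ with $x(T)\in A$ lies in $A$.

**Theorem 5.2.** *Let $H_n\in\mathscr H(\theta,\lambda_n,\{\psi_r\},\phi,c,A)$ and $H\in\mathscr H(\theta,\lambda,\{\psi_r\},\phi,c,A)$ satisfy $(\mathrm{VIC})_{H_n}$ and $(\mathrm{VIC})_H$. Suppose that $H_n(t,\cdot,\cdot)\to H(t,\cdot,\cdot)$ and $\lambda_n(t,\cdot)\to\lambda(t,\cdot)$ locally uniformly for every $t$. Then $V_n$ epi-converges to $V$. More precisely, for every $(t_0,x_0)\in[0,\infty)\times A$:*

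1. *$\liminf_nV_n(t_n,x_n)\ge V(t_0,x_0)$ whenever $(t_n,x_n)\to(t_0,x_0)$ in $[0,\infty)\times A$;*
2. *$\limsup_nV_n(t_0,x_n)\le V(t_0,x_0)$ for some sequence $x_n\to x_0$ in $A$.*

In [10, Thm. 5.12], statement 2 is obtained along a subsequence.

**Proof.** Statement 1 is Lemma 4.4, since (4.2) holds with $\theta\phi$ and $(1+\|\theta\|_\infty)c$.

By (V) and (5.1), all the value functions are finite. Fix $\varepsilon>0$ and put $r=|x_0|+1$. Choose $x\in S_H(t_0,x_0)$ with cost at most $V(t_0,x_0)+\varepsilon$, and $T>t_0$ with $\int_T^\infty\psi_r\le\varepsilon$. Let $(f_n,l_n)$ and $(f,l)$ be the representations (3.2) of $G_n$ and $G$. Lemma 4.3 gives a control $u$ with

$$\dot x=f(t,x,u),\qquad\theta\,l(t,x,u)=H^*(t,x,\dot x).$$

On $[t_0,T]$, solve $\dot y_n=f_n(t,y_n,u)$ with $y_n(T)=x(T)$. By (A2), (H3) and Gronwall's lemma, all the $y_n$ stay in one ball $\rho\mathbb B$. The functions

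$$t\mapsto\max_{|y|\le\rho}|(f_n,l_n)(t,y,u(t))-(f,l)(t,y,u(t))|$$

are bounded by $20(1+\rho)c(t)$ and tend to zero pointwise by (A6). They therefore tend to zero in $L^1(t_0,T)$. Gronwall's lemma and (A1) for $(f,l)$ now give $y_n\to x$ uniformly, and then $l_n(\cdot,y_n,u)\to l(\cdot,x,u)$ in $L^1(t_0,T)$.

By (I), $y_n$ lies in $A$. By (V), it extends to an element of $S_{H_n}(t_0,y_n(t_0))$. For large $n$ we have $|y_n(t_0)|\le r$, so (A3) and (5.1) yield

$$\begin{aligned}\limsup_nV_n(t_0,y_n(t_0))&\le\lim_n\int_{t_0}^T\theta\,l_n(t,y_n,u)\,dt+\varepsilon\\&=\int_{t_0}^TH^*(t,x,\dot x)\,dt+\varepsilon\ \le\ V(t_0,x_0)+3\varepsilon.\end{aligned}$$

Since $\varepsilon$ is arbitrary,

$$\inf_{y\in A}\big\{|y-x_0|+[V_n(t_0,y)-V(t_0,x_0)]_+\big\}\to0.$$

Points $x_n$ attaining these infima to within $1/n$ satisfy statement 2. ∎
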